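# Sparse Random Block Matrices: the spectral distribution for blocks of maximal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each edge of an Erdős–Rényi graph with $N$ vertices and average degree $Z$ is given an independent real symmetric $d\times d$ block of maximal rank (Gaussian, fixed trace or bounded trace). We determine the spectral distribution of the adjacency block matrix for $N\to\infty$ followed by $d\to\infty$, at fixed $Z$, a problem left open by Cicuta and Pernici. It consists of an atom at the origin, with the Karp–Sipser mass, and an absolutely continuous part.

The main result is the singularity at the origin, which has a phase transition at $Z=e$. For $Z\neq e$ the non-zero eigenvalues in $[-t,t]$ have mass $\exp[-(c_Z+o(1))\sqrt{\log(1/t)}]$ as $t\to0$, with an explicit constant $c_Z$. For $Z=e$ their mass is $(\log(1/t))^{-12/5+o(1)}$.

## 1 Introduction

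This paper concerns the $Nd\times Nd$ block matrix

$$\mathbf A=(\alpha_{ij}X_{ij})_{i,j=1}^N,\qquad \alpha_{ij}=\alpha_{ji},\quad \alpha_{ii}=0,\quad X_{ij}=X_{ji}=X_{ij}^T. \tag{1.1}$$

Up to symmetry all the variables $\alpha_{ij}$ and blocks $X_{ij}$ are independent. The variable $\alpha_{ij}$ equals $1$ with probability $Z/N$ and $0$ otherwise. The blocks have the Gaussian weight $\exp(-\frac d4\operatorname{tr}X^2)$, or are uniform on the sphere $\operatorname{tr}X^2=d$, or are uniform in the ball $\operatorname{tr}X^2\le d$. The limiting moments are

$$\mu_p=\lim_{d\to\infty}\lim_{N\to\infty}\frac1{Nd}\,\mathbb E\operatorname{Tr}\mathbf A^p,\qquad Z>0\text{ fixed}. \tag{1.2}$$

Cicuta and Pernici computed these moments up to $\mu_{22}$ [2] and showed that they are the same for the three measures [1]. For blocks of finite rank, with $Z/d$ fixed, they identified the limiting distribution [1, 3]. For blocks of maximal rank they left it unknown.

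Our goal is this distribution. Let $\mathbb T$ be the Galton–Watson tree with Poisson$(Z)$ offspring and root $o$. Put $\phi(\gamma)=Ze^{-\gamma}$, and let $\gamma_*\le\gamma^*=\phi(\gamma_*)$ be the smallest and largest fixed points of $\phi\circ\phi$. There is one fixed point for $Z\le e$, and there are three for $Z>e$ [10]. Define

$$\theta=\gamma_*\gamma^*,\qquad \nu=\frac{\gamma_*+\gamma^*+\theta}{Z}-1. \tag{1.3}$$

Then $\theta=1$ at $Z=e$, and $\theta<1$ otherwise. Indeed $\gamma_*<1$ for $Z<e$, while for $Z>e$ one has $\theta=(s/\sinh s)^2$ with $2s=\gamma^*-\gamma_*$.

**Theorem 1.** *The moments (1.2) determine a probability measure $\mu$. Its Stieltjes transform is $\mathbb E\,m_o(z)$, where the Stieltjes transforms $m_i$, $i\in\mathbb T$, solve*

$$-\frac1{m_i(z)}=z+\sum_{j\sim i}m_j(z). \tag{1.4}$$

*One has $\mu(\{0\})=\nu$. On $\mathbb R\setminus\{0\}$ the measure has a density, which is at most $2/(\pi|\lambda|)$.*

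**Theorem 2.** *Let $\mathcal N(t)=\mu(0<|\lambda|\le t)$. For fixed $Z$ and $t\to0$,*

$$\mathcal N(t)=\begin{cases}\exp\big[-(1+o(1))\sqrt{8\log(1/\theta)\log(1/t)}\,\big],&0<Z<e,\\[3pt] \big(\log(1/t)\big)^{-12/5+o(1)},&Z=e,\\[3pt] \exp\big[-(1+o(1))\sqrt{4\log(1/\theta)\log(1/t)}\,\big],&Z>e.\end{cases} \tag{1.5}$$

Eq. (1.4) is the quadratic vector equation, familiar for matrices with a variance profile [5, 6], and its derivation is standard. For a fixed finite pattern of blocks, Krüger and Renfrew [7] classified the singularities at the origin, which are power laws; see also [8, 9]. That is the closest earlier work. Here the pattern is infinite and random, and $\mathcal N(t)$ vanishes more slowly than every power of $t$.

For the scalar adjacency matrix ($d=1$, $X_{ij}=1$), Bordenave, Lelarge and Salez [11] proved that the atom has mass $\nu$. Coste and Salez [12] proved for that matrix that $\mathcal N(t)=o(t^2)$ if $Z<e$, and that $\mathcal N(t)$ is not $o(t)$ if $Z>e$. With scalar Gaussian weights, a power singularity is seen numerically [13]. The critical exponent $12/5$ may be compared with the exponent $2$ of Dyson's disordered chain [14].

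Section 2 reduces (1.4) to a recursion for monotone functions and derives two sum rules. Section 3 treats $Z\neq e$, and Section 4 treats $Z=e$. We write $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$ and $L=\log(1/t)$. Constants $c,C$ may depend on $Z$ but not on $t$.

## 2 The resolvent

Let $\mathbb T_j$ be the branch rooted at a child $j$ of $o$. If $\mathbb T'$ is an independent copy of $\mathbb T$, the Poisson law gives

$$\mathbb E\sum_{j\sim o}f(\mathbb T\setminus\mathbb T_j,\mathbb T_j)=Z\,\mathbb E f(\mathbb T,\mathbb T'). \tag{2.1}$$

In particular, in the expectation of a sum over the edges at the root, the two endpoints may be exchanged.

### 2.1 The limiting moments

For $N\to\infty$ only closed walks on trees contribute to (1.2) [2]. For $d\to\infty$ the expected normalized trace of a product of blocks tends to the number of non-crossing pairings that join equal blocks. This is asymptotic freeness for the Gaussian measure [4], and [1] extends it to the other two measures.

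Thus $\mu_p=\mathbb E M_p(o)$, where $M_p(i)$ counts closed walks of length $p$ from $i$, together with a non-crossing pairing of steps that use the same edge.

The steps between the first step and its partner use each edge an even number of times. On a tree they therefore form a closed walk, so

$$M_{2p}(i)=\sum_{j\sim i}\sum_{l=0}^{p-1}M_{2l}(j)\,M_{2p-2-2l}(i). \tag{2.2}$$

On a finite tree the $M_p(i)$ are the moments of a compactly supported symmetric measure, namely the limiting spectral measure of the block matrix at $i$. Eq. (2.2) is then (1.4).

A closed walk of length $2p$ has $p$ outward steps, each with at most $p$ choices up to relabeling. It has at most $4^p$ non-crossing pairings. Hence $\mu_{2p}\le(Cp)^p$. So the $\mu_p$ determine a measure, and almost surely so do the $M_p(i)$ for every $i$. Truncating $\mathbb T$ and passing to the limit proves (1.4).

For the density we adapt an estimate of [6]. Put $f_i=\operatorname{Im}m_i/|m_i|$. The imaginary part of (1.4) gives $\sum_{j\sim i}|m_im_j|f_j/f_i\le1$. Exchanging endpoints,

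$$\mathbb E\sum_{j\sim o}|m_om_j|\le\frac12\,\mathbb E\sum_{j\sim o}|m_om_j|\Big(\frac{f_j}{f_o}+\frac{f_o}{f_j}\Big)\le1.$$

By (1.4), $\mathbb E|m_o(z)|\le2/|z|$. This proves Theorem 1, except for the mass of the atom.

### 2.2 The response of a branch

Fix $0<t<1$. On the imaginary axis, $m_i(\mathrm it)=\mathrm ix_i$ with $x_i>0$. We add a field $h\ge0$ at the root and consider

$$1/x_i=t+h1_{i=o}+\sum_{j\sim i}x_j. \tag{2.3}$$

A positive solution exists, as a limit of solutions on truncated trees. To prove uniqueness, let $D_n$ be the largest degree within distance $n$ of the root. By Borel–Cantelli, $D_n=o(n)$ almost surely. For two solutions, $\omega_i=|\log(x_i/x_i')|$ satisfies, at distance $n$,

$$\omega_i\le\log(1+D_n/t^2),\qquad \omega_i\le\frac{D_n}{t^2+D_n}\max_{j\sim i}\omega_j.$$

Iterating the second inequality gives $\omega_i=0$.

Let $x(h)$ be the value at the root, and put

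$$\eta(h)=h\,x(h),\qquad \bar\eta=1-\eta,\qquad q=t\,x(0).$$

Write $\eta_j$ for the function $\eta$ of the branch $\mathbb T_j$. That branch feels the field $x=x(h)$, so

$$(t+h)x+\sum_j\eta_j(x)=1. \tag{2.4}$$

By induction on finite trees, and then in the limit, $x(h)$ is non-increasing and $\eta(h)$ is non-decreasing. Both are therefore continuous, and

$$\eta(h)\ge r\iff r+tr/h+\sum_j\eta_j(r/h)\le1. \tag{2.5}$$

We shall use the following consequences, in which $\delta>0$ is arbitrary:

$$\bar\eta(h)\le\frac th+\sum_j\eta_j(1/h),\qquad \eta(h)\le\max\Big(\delta,\prod_j\bar\eta_j(\delta/h)\Big), \tag{2.6}$$

$$t\,\eta(h)/h\le q\le2\eta(t). \tag{2.7}$$

For (2.6) use $x\le1/h$ and $1-\sum\eta_j\le\prod\bar\eta_j$. For the last inequality take $h=t$, $r=q/2$ in (2.5).

The one-point laws of $\eta$ satisfy a closed equation. Given a non-increasing $A:(0,1)\to[0,Z]$, consider the Poisson process on $(0,1]$ whose mean number of points above $r$ is $A_r$. We call its points *jumps* and denote their sum by $S_A$. Put

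$$(\Phi A)_r=Z\,\mathbb P(S_A\le1-r),\qquad \Psi_c(A)=Z\,\mathbb E(c-S_A)_+=\int_{1-c}^1(\Phi A)_r\,dr.$$

We write $\Psi=\Psi_1$, $\|\cdot\|$ for the $L^1(0,1)$ norm, and $\langle A,B\rangle=\int_0^1A_rB_r\,dr$. Coupling the jumps shows that $\Phi$ reverses order and is $Z$-Lipschitz in $L^1$. Define

$$P_r(\ell)=Z\,\mathbb P(\eta(e^\ell)\ge r),\qquad \rho_r(\ell)=P_r(\ell)-P_r(\ell+\log r)\ge0.$$

Eq. (2.5) now reads

$$P_r(\log r-\ell)=Z\,\mathbb P\big(S_{P(\ell)}+te^\ell\le1-r\big). \tag{2.8}$$

In particular $P(-\ell)=\Phi P(\ell)+\rho(-\ell)$, up to an error at most $Zte^\ell$ in $L^1$.

### 2.3 Leaf removal and two sum rules

Assign types inductively, starting from the leaves. A vertex has type $+$ if all its children have type $-$. It has type $-$ if some child has type $+$. Some vertices may never receive a type. Iterating $\phi\circ\phi$ gives, as in [10],

$$Z\,\mathbb P(+)=\gamma_*,\qquad Z\,\mathbb P(\text{not }-)=\gamma^*.$$

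**Lemma 1.** *There is a finite random $M$, independent of $t$ and $h$, such that $\bar\eta(h)\le M(t/h)^{1/M}$ on type $+$ and $\eta(h)\le M(th)^{1/M}$ on type $-$.*

*Proof.* Use induction on the round in which the type is assigned, and (2.6) with $\delta=\sqrt{th}$. ∎

At zero field put $p_{ij}=x_ix_j$, so that $q+\sum_{j\sim o}p_{oj}=1$. Define

$$F(t)=\mathbb Eq=\int\frac{t^2}{\lambda^2+t^2}\,d\mu(\lambda),\qquad \Delta(t)=F(t)-\nu.$$

Join the roots of $\mathbb T$ and $\mathbb T'$ by an edge, and let $x,x'$ be the values at its ends. The weight of this edge is $p=xx'=\eta_{\mathbb T}(x')=\eta_{\mathbb T'}(x)$. Let $\mathcal A$ be the set of trees whose root has at least two children of type $+$.

**Lemma 2.** *One has*

$$\Delta(t)=\mathbb E[q;\text{not }+]+\mathbb E[q;\mathcal A]+Z\,\mathbb E[p;\ \mathbb T\in\mathcal A,\ \mathbb T'\text{ not }+]. \tag{2.9}$$

*Moreover, for every $\ell$,*

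$$Z(1+F)=\Psi(P(\ell))+\Psi(P(-\ell))+\langle P(\ell),P(-\ell)\rangle-\mathcal J+O(te^{|\ell|}), \tag{2.10}$$

*where $0\le\mathcal J\le\langle\rho(\ell),\rho(-\ell)\rangle$.*

The first identity adapts the mass transport argument of [12]. The first three terms of (2.10) form a Bethe functional of the kind used for matchings and allocations [11, 15].

*Proof.* Apply (2.1) to $1-q=\sum_jp_{oj}$:

$$\mathbb P(+)-\mathbb E[q;+]=Z\,\mathbb E[p;\ \mathbb T\ {+},\ \mathbb T'\ {-}],$$

$$\mathbb P(\mathcal A)-\mathbb E[q;\mathcal A]=Z\,\mathbb E[p;\ \mathbb T\ {-},\ \mathbb T'\ {+}]+Z\,\mathbb E[p;\ \mathbb T\in\mathcal A,\ \mathbb T'\text{ not }+].$$

Subtracting, and using $\mathbb P(+)-\mathbb P(\mathcal A)=\nu$, gives (2.9).

Next, $p_{oj}=\eta_j(x_o)$. Treating separately the cases $x_o\ge h$ and $x_o<h$, we find

$$\sum_j\min(p_{oj},\eta_j(h))=\min\Big(1,\sum_j\eta_j(h)\Big)+O(th).$$

On the joining edge put $a=\eta_{\mathbb T}(e^\ell)$ and $b=\eta_{\mathbb T'}(e^{-\ell})$. The inequality $p>\max(a,b)$ would imply $xx'>1$, which is impossible. Hence

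$$\min(p,a)+\min(p,b)-p=\min(a,b)-(\min(a,b)-p)_+.$$

Taking expectations gives (2.10), with $\mathcal J=Z^2\int_0^1\mathbb P(p<r\le\min(a,b))\,dr$.

On the event in this integral, $\eta_{\mathbb T}(re^\ell)<r$. Otherwise $x'<re^\ell$, so $x\ge x_{\mathbb T}(re^\ell)\ge e^{-\ell}$ and $p\ge b\ge r$. In the same way $\eta_{\mathbb T'}(re^{-\ell})<r$. Independence gives the bound on $\mathcal J$. ∎

We shall prove (1.5) with $\Delta$ in place of $\mathcal N$. It follows that $\mu(\{0\})=F(0+)=\nu$, which completes Theorem 1. It also follows that

$$\Delta(t')-(t'/t)^2\le\mathcal N(t)\le2\Delta(t).$$

The choice $t'=t\exp(-L^{2/3})$ then gives Theorem 2.

## 3 Average degree $Z\neq e$

### 3.1 Vertices without a type

**Lemma 3.** *If $Z>e$, then $\lim_{h\to\infty}\limsup_{t\to0}\mathbb E[\bar\eta(h);\text{not }-]=0$.*

*Proof.* By Helly's theorem we may consider a sequence $t\to0$ along which $G(h)=\lim\mathbb E\eta(h)$ exists for every $h$. By Lemma 1 it suffices to prove $ZG(\infty)=\gamma^*$.

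Let $h\to\infty$ so slowly that $th\to0$, $\mathbb E\eta(h^s)\to G(\infty)$ and $\mathbb E\eta(h^{-s})\to G(0+)$ for $s=\frac12,2$. Put $a=\eta(1/h)$ and $b=\eta(h)$. Passing to a subsequence, we may assume that their joint law converges. We claim that, in probability,

$$b=\Big(1-\sum_ja_j\Big)_++o(1),\qquad a=\Big(1-\sum_jb_j\Big)_++o(1). \tag{3.1}$$

Indeed $1-b=tb/h+\sum\eta_j(b/h)$. Each term $\eta_j(b/h)$ is at most $a_j$, and it equals $a_j-o(1)$ unless $b<1/h$. The second relation follows in the same way, with the exception $a<h^{-1/2}$.

Let $w_j$ be the value of $a$ for the whole tree rerooted at $j$, and $b^{(j)}$ the value of $b$ for $\mathbb T\setminus\mathbb T_j$. By (2.1), relation (3.1) holds for these trees too. With $X=(\sum a_j-1)_+$ it gives

$$w_j=(a_j-b^{(j)})_++o(1)=\min(a_j,X)+o(1).$$

The product term of (2.10), divided by $Z$, equals $\mathbb E\sum_j\min(a_j,b^{(j)})=\mathbb E\sum_j(a_j-w_j)+o(1)$. Therefore

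$$F\le\mathbb Ea+\mathbb E\Big[X-\sum_jw_j\Big]+o(1).$$

On the other hand, exchanging endpoints gives

$$\mathbb Ea-F\le\mathbb E[a(1-q)]=\mathbb E\sum_jp_{oj}w_j\le\mathbb E\max_jw_j.$$

Thus, under the limiting law, $R=\sum w_j-\max w_j-X$ has $\mathbb ER\le0$.

But $R\ge0$, because the $a_j$ other than the largest sum to at least $X$, and $\min(\cdot,X)$ is subadditive. Suppose the limiting law of $a$ charges some interval $[\varepsilon,1-\varepsilon]$. With positive probability the root has at least $2/\varepsilon$ children, all with values in that interval. Then $R=1-\max a_j>0$, a contradiction. Hence $a,b\in\{0,1\}$ in the limit.

By (3.1), $\gamma=Z\mathbb Ea$ is a fixed point of $\phi\circ\phi$, and $Z\mathbb Eb=\phi(\gamma)\ge\gamma$. Put $f(\gamma)=\phi(\phi(\gamma))+(1+\gamma)\phi(\gamma)$. The two sum rules give

$$f(\gamma)\ge Z(1+F(0+))\ge f(\gamma_*).$$

The derivative $f'(\gamma)=\phi(\gamma)[\phi(\phi(\gamma))-\gamma]$ is negative between $\gamma_*$ and the middle fixed point. Hence $\gamma=\gamma_*$ and $Z\mathbb Eb=\gamma^*$. ∎

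We use two schemes, each consisting of two classes of trees, a scale and an intensity:

| | $\mathcal B$ | $\mathcal S$ | $\sigma$ | $\gamma=Z\,\mathbb P(\mathcal B)$ |
|---|---|---|---|---|
| I, all $Z$ | $+$ | $-$ | $t$ | $\gamma_*$ |
| II, $Z>e$ | not $-$ | not $+$ | $1$ | $\gamma^*$ |

In both schemes a vertex is in $\mathcal B$ exactly when all its children are in $\mathcal S$. It is in $\mathcal S$ exactly when some child is in $\mathcal B$. Also $Z\gamma e^{-\gamma}=\theta$. By Lemmas 1 and 3, $\mathbb E[\bar\eta(\sigma e^\ell);\mathcal B]$ is as small as we wish for $\ell$ large and $t$ small.

The *main scheme* is I for $Z\le e$ and II for $Z>e$. In it, $\mathcal S$ means "not $+$" and the complement of $\mathcal B$ is "$-$", almost surely. For the main scheme put $\Gamma=\log(1/t\sigma)$, which equals $2L$ or $L$. For $Z\neq e$ we must prove

$$\Delta(t)=\exp\big[-(2+o(1))\sqrt{\Gamma\log(1/\theta)}\,\big]. \tag{3.2}$$

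### 3.2 The upper bound

Call a vertex *terminal* if it has at least two children in $\mathcal B$.

**Lemma 4.** *Let $Z\neq e$. In either scheme, for every $K$, all small $t$ and all $\ell\ge0$,*

$$\mathbb P\big(o\text{ is terminal},\ x(0)>\sigma e^\ell\big)\le C_Ke^{-K\sqrt\ell}.$$

*Proof.* For integers $r\ge1$ put

$$f_r(\ell)=\mathbb E[\eta(e^{-\ell}/\sigma)^r;\mathcal S],\qquad \bar f_r(\ell)=\mathbb E[\bar\eta(\sigma e^\ell)^r;\mathcal B].$$

Choose $\theta'>\theta$ and $c>0$ with $\theta'e^{c^2}<1$. We prove by induction on $r$ that both functions are at most $C_re^{-c\sqrt{r\ell}}$.

Conditionally on $\mathcal B$, the sum in (2.6) is compound Poisson with cumulants $Zf_i(\ell)$. Its $r$-th moment is $Zf_r$ plus products of lower cumulants. The square root is subadditive, so the induction hypothesis gives

$$\bar f_r(\ell)\le\gamma f_r(\ell)+C_re^{-c\sqrt{r\ell}}.$$

The second inequality of (2.6), with $\delta=e^{-s}$, gives

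$$f_r(\ell)\le e^{-rs}+e^{-\gamma}\big(e^{Z\bar f_r(\ell-s)}-1\big).$$

Take $s=c\sqrt{\ell/r}$, so that $\sqrt{r\ell}-\sqrt{r(\ell-s)}\le c$. For large $\ell$, $\bar f_r(\ell-s)$ is small, and therefore

$$f_r(\ell)\le\theta'f_r(\ell-s)+C_re^{-c\sqrt{r\ell}}.$$

Since $\theta'e^{c^2}<1$, the bound on $f_r$ follows by induction over unit intervals in $\ell$. The bound on $\bar f_r$ follows from it.

If two children have $\eta_j(\sigma e^\ell)\ge\frac12$, then $x(0)\le\sigma e^\ell$ by (2.4). The probability in the lemma is thus at most $Z2^r\bar f_r(\ell)$, and $r$ is arbitrary. ∎

Now use the main scheme, and condition on $\mathcal S$. A non-terminal $\mathcal S$-vertex has exactly one child in $\mathcal B$. Call the children of that child its *successors*. Terminal vertices have no successors. The root and its iterated successors form a Galton–Watson cluster with mean offspring

$$\frac{\gamma e^{-\gamma}}{1-e^{-\gamma}}\cdot Z(1-e^{-\gamma})=\theta<1.$$

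Its size $V$ has an exponential tail. Its number of generations $H$ satisfies $\mathbb P(H\ge n)\le\theta^{n-1}$.

Suppose that $x(0)\le K\sigma$, with $K\ge1$, for the branch at each terminal vertex of the cluster. We claim that

$$\eta(h)\le V\,(K\sigma h)^{1/(H+1)}. \tag{3.3}$$

For a terminal root this follows from $\eta(h)\le\min(1,K\sigma h)$. Otherwise put $w=(K\sigma h)^{1/(H+1)}$ and $r=\eta(h)$. We may assume $w<r<1$, so that $K\sigma h/r\le w^H$. Let $j$ be the child in $\mathcal B$, and let $i$ run over the successors. By (2.4), (2.6) and induction,

$$r\le\bar\eta_j(r/h)\le th/r+\sum_i\eta_i(h/r)\le w+\sum_iV_iw=Vw.$$

Take $K=e^{\varepsilon\Gamma}$ and $h=te^{\varepsilon\Gamma}$. By Lemma 4 and $\mathbb EV<\infty$, the hypothesis of (3.3) fails with probability smaller than every $e^{-C\sqrt\Gamma}$. The same is true of the event $V>\Gamma$. Apart from these errors,

$$\mathbb E[\eta(h);\mathcal S]\le\Gamma\sum_{n\le\Gamma}\theta^{n-1}e^{-(1-2\varepsilon)\Gamma/(n+1)}\le\frac{\Gamma^2}{\theta^2}\,e^{-2\sqrt{(1-2\varepsilon)\Gamma\log(1/\theta)}}.$$

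By (2.7) this bounds the first two terms of (2.9). In the third term $p\le\eta_{\mathbb T'}(x_{\mathbb T}(0))$. Lemma 4 in scheme I gives $x_{\mathbb T}(0)\le h$ on $\mathcal A$, up to an error of the same kind. This proves the upper bound in (3.2).

### 3.3 The lower bound

In this subsection $Z=e$ is allowed. In the main scheme there is a constant $K$ such that $\mathbb P(\eta(K/\sigma)\ge\frac12;\mathcal S)\ge c$ for small $t$. For $Z>e$ this follows from Lemma 3, since vertices without a type have positive probability. For $Z\le e$ take $K=2$ and the tree consisting of one edge.

Given $n\ge1$ and $\delta\le\frac14$, define for $0\le i\le n$

$$h_i=(4\delta)^iK/\sigma,\qquad r_i=\delta(2-i/n),\qquad Q_i=Z\,\mathbb P(\eta(h_i)\ge r_i;\mathcal S).$$

Let $s_i$ be the probability that

$$\frac t{2h_i}+\sum_{j\text{ of type }-}\eta_j\Big(\frac1{2h_i}\Big)\le\frac\delta n. \tag{3.4}$$

Then $Q_0\ge c$, and

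$$Q_{i+1}\ge s_i\,\theta\,(1-e^{-Q_i}). \tag{3.5}$$

To see this, suppose that (3.4) holds and the root has exactly one child $j$ in $\mathcal B$. Suppose also that some child of $j$ has $\eta(h_i)\ge r_i$. This event has probability $s_i\theta(1-e^{-Q_i})/Z$. If $\eta_j(1/2h_i)\ge\frac12$, then $x_j(1/2h_i)\ge h_i$. So in every case $\bar\eta_j(1/2h_i)\ge r_i$, by (2.4). Now (2.5) gives $\eta(2r_{i+1}h_i)\ge r_{i+1}$, and $2r_{i+1}h_i\le h_{i+1}$.

For $Z\neq e$ take $n=\lceil\sqrt{\Gamma/\log(1/\theta)}\,\rceil$ and define $\delta$ by $h_n=4nt$. Then $\log(1/\delta)\sim\Gamma/n$, and

$$\frac t{2h_i}=\frac{(4\delta)^{n-i}}{8n}\le\frac\delta{2n}\qquad(i<n).$$

Hence $s_i\ge e^{-Z}$ for all $i<n$. By Lemma 1, $s_i\to1$ uniformly for $i\le n-\sqrt n$. The sequence defined by equality in (3.5) is at most $Z\theta^i$, and $1-e^{-Q}\ge Qe^{-Q}$. Therefore $Q_n\ge\theta^ne^{-o(n)}$. By (2.7) and (2.9),

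$$\Delta(t)\ge\frac{Q_n}Z\cdot\frac\delta{4n},$$

which completes the proof of (3.2).

For $Z=e$ take $\delta=\frac18$, keep $n$ fixed, and let $t\to0$. Then $s_i\to1$, and $1-e^{-Q}\ge Q/(1+Q)$ gives $\liminf Q_n\ge c/n$. Lemma 1 controls the trees of type $+$. Choosing $n$ of order $k$, we obtain for each fixed $k\ge1$

$$\liminf_{t\to0}\big(e\,\mathbb E\eta(e^{L-k})-1\big)\ge c/k. \tag{3.6}$$

## 4 Average degree $Z=e$

Here $\phi(x)=e^{1-x}$ and $\phi(\phi(x))=x+O(|x-1|^3)$. Put

$$\mathcal E=e\Delta(t)=e(1+F)-3\ge0,\qquad y(\ell)=\int_0^1P_r(\ell)\,dr-1.$$

The following picture guides the proof. Let $\pi(\ell)$ measure the probability that $\eta(e^\ell)$ is far from both $0$ and $1$. Then $y'$ behaves like $\pi^2$, $\pi'$ like $y^3$, and $\mathcal E$ like $\pi^3-y^4$. On an interval of length $L$ this suggests $y\approx L^{-3/5}$, $\pi\approx L^{-4/5}$ and $\mathcal E\approx L^{-12/5}$.

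### 4.1 Local estimates

Let $k\le L$ be a large parameter. We work in the region $|\ell|\le L-\kappa k$, where $\kappa\in(0,1)$ is any fixed number. Set $\delta=k^{-40}$ and $\Lambda=3\log(1/\delta)$.

We omit terms $O(k^{-10})$, and functions of $r$ whose $L^1$ norm is that small. The notation $X\prec X'$ means $X\le C_\varepsilon k^\varepsilon X'$ for every $\varepsilon>0$, uniformly in $t$ and $\ell$. The symbol $O_\prec$ has the corresponding meaning.

Define the non-decreasing functions

$$Y(\ell)=e\,\mathbb E\big[1-e^{-\eta(e^\ell)/\delta^2}\big],\qquad \underline Y(\ell)=\phi(Y(-\ell)).$$

Let $\xi$ be an independent exponential variable of mean $\delta^2$. Then $Y(\ell)=\mathbb E_\xi P_\xi(\ell)$ and $\underline Y(\ell)=e\,\mathbb P(S_{P(-\ell)}\le\xi)$. Up to negligible probability, $\delta^3\le\xi\le\delta$. Hence (2.8) gives

$$\mathbb E_\xi P_{1-\xi}(\ell)\ge\underline Y(\ell),\qquad \underline Y(\ell)\le P_r(\ell)\le Y(\ell)\quad(\delta\le r\le1-\delta). \tag{4.1}$$

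Put $\zeta=|Y-\underline Y|$ and $u=|y|+\zeta$. The four numbers $Y(\pm\ell)$, $\underline Y(\pm\ell)$ are $1+O(u(\ell))$. By Lemma 1, $u\to0$ uniformly as $k\to\infty$.

We measure increments with the odd non-decreasing function $D$:

$$D(\ell)=Y(\ell)-Y(-\ell)+y(\ell)-y(-\ell),\qquad g(\ell)=D(\ell+\Lambda)-D(\ell-\Lambda).$$

By monotonicity and (4.1),

$$|D|\le Cu,\qquad \|\rho(\pm\ell)\|\le g,\qquad \rho_r(\ell)\le C(\zeta+g)\quad(\delta\le r\le1-\delta). \tag{4.2}$$

Delete the jumps below $\delta$, and round those in $[1-\delta,1]$ to $1$. This changes $P(\ell)$ and $P(-\ell)$ negligibly. Call the results $A$ and $B$. Let $n$ be the intensity measure of the jumps of $A$ in $(0,1)$. Its mass is at most $\zeta$.

For $a_1,a_2,a_3\in[0,1]$ with sum $\Sigma$, define

$$\chi(a_1,a_2,a_3)=(1-\Sigma)_++(2-\Sigma)_+-\sum_{i<j}(1-a_i-a_j)_+.$$

This vanishes unless $1<\Sigma<2$. In that range it equals $2-\Sigma-\sum_i(a_i+1-\Sigma)_+$. Consequently

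$$\chi=\Big[\min\big(\Sigma-1,\ 2-\Sigma,\ \min_ia_i,\ \min_i(1-a_i)\big)\Big]_+. \tag{4.3}$$

Finally put $W(c)=\frac12\iint\chi(c,a_1,a_2)\,n(da_1)n(da_2)$. Note that $W(1)=0$.

**Lemma 5.** *At every point $\ell$ of the region:*

(a) $\displaystyle\ \mathcal E=\frac16\int\chi\,dn^{\otimes3}-\frac{y^4}{24}+O\big(\langle\rho(\ell),\rho(-\ell)\rangle+u^2\|\rho(-\ell)\|+\zeta u^3+u^5\big).$

(b) *For $0<c\le1$,*

$$\int_0^c\rho_r(-\ell)\,dr-\int_{1-c}^1\rho_r(\ell)\,dr=W(c)+O\big(u^3+u\|\rho(-\ell)\|\big).$$

(c) $\ \zeta^2\le C(g+|y|^3)$.

(d) *Suppose $1\le M\le k$, $U\ge1/k$, and $u\le U$ on an interval $[\ell-M-2,\ell+M+2]$ contained in the region. Then*

$$P_r(\ell+M)-P_r(\ell-M)\le C\min\big(U,\ MU^2/|r-\tfrac12|\big).$$

*Proof of (a).* Let $B^0=\Phi A$ and $B^s=B^0+s(B-B^0)$. By (2.8), $B-B^0=\rho(-\ell)$ and $A-\Phi B=\rho(\ell)$. Differentiating with respect to the Poisson intensity,

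$$\frac d{ds}\Psi_c(B^s)=-\int_0^c\rho_r(-\ell)\,e\,\mathbb P(S_{B^s}\le c-r)\,dr. \tag{4.4}$$

Replacing $B$ by $B^0$ in (2.10) therefore costs $\int_0^1\langle\rho(-\ell),A-\Phi B^s\rangle\,ds$.

Two jumps in $(0,1)$ occur with probability $O(\zeta^2)$, so

$$(\Phi A)_r=\phi(A_{1-r})+O(\zeta^2)\quad\text{for almost every }r. \tag{4.5}$$

The same holds for $B^0$, and hence $A-\Phi B^0=O(u^2)$. Since $\Phi$ reverses order, $-Cu^2\le A-\Phi B^s\le\rho(\ell)$. The cost of the replacement is thus within the error in (a).

It remains to expand $\Psi(A)+\Psi(B^0)+\langle A,B^0\rangle$. Let $\beta=\phi(A_{0+})$. The jumps of $B^0$ have intensity $\beta$ times the sum of a unit mass at $1$ and a measure $m$. Here $m$ is the image of $\sum_{j\ge1}n^{*j}/j!$ under $a\mapsto1-a$, restricted to $(0,1)$. Put

$$I_j=\int(1-a_1-\dots-a_j)_+\,dn^{\otimes j},\qquad J=I_1+I_2/2+I_3/6.$$

The product $\langle A,B^0\rangle$ is the integral of $\min(a,b)=b-(b-a)_+$ against the two intensities. Therefore

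$$\Psi(A)+\langle A,B^0\rangle=\beta(2-\log\beta)(1+J)-\beta(I_1+I_2+I_3/2)+O(\zeta^4).$$

For a compound Poisson sum with intensity $\beta m$,

$$\mathbb Ef(S)=\sum_j\frac{\beta^j}{j!}\int\nabla_{b_1}\cdots\nabla_{b_j}f(0)\,dm^{\otimes j},\qquad \nabla_bf(x)=f(x+b)-f(x). \tag{4.6}$$

With $f(x)=(1-x)_+$ this gives

$$\Psi(B^0)=e^{1-\beta}\Big[1-\beta J+\frac{\beta^2}2(I_2+I_3)+\frac{\beta^3}6\Big(\int\chi\,dn^{\otimes3}-I_3\Big)\Big]+O(\zeta^4).$$

Add the two expansions and put $v=\beta-1=-y+O(\zeta+y^2)$. The constant term is $3-v^4/24+O(v^5)$. The coefficients of $I_1$ and $I_2$ are

$$\beta(1-\log\beta-e^{1-\beta})=O(v^3),\qquad \tfrac\beta2(ve^{-v}-\log\beta)=O(v^2).$$

The coefficient of $I_3$ is $O(v)$. This proves (a).

*Proof of (b).* Apply (4.6) to $f(x)=(c-x)_+$. Up to $O(\zeta^3)$,

$$\Psi_c(B^0)=e^{1-\beta}\Big[c-\beta\int(b\wedge c)\,dm+\frac{\beta^2}2\iint\big(b_1\wedge c+b_2\wedge c-(b_1+b_2)\wedge c\big)\,dm^{\otimes2}\Big].$$

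Also $\int_{1-c}^1A_r\,dr=c(1-\log\beta)-\int((1-a)\wedge c)\,dn$. In the difference, the terms of order zero and one in $n$ are $O(u^3)$. The quadratic term is $W(c)+O(u^3)$, because

$$(1-a_1)\wedge c+(1-a_2)\wedge c-(2-a_1-a_2)\wedge c-(1-a_1-a_2)_+\wedge c=\chi(c,a_1,a_2).$$

Finally $\Psi_c(B)=\int_{1-c}^1(A_r-\rho_r(\ell))\,dr$, and the factor $e\,\mathbb P(\cdots)$ in (4.4) is $1+O(u)$. This proves (b).

*Proof of (c).* Let $\delta^3\le r<\frac12$. A sum of jumps that is at most $1-r$ contains at most one jump $\ge\frac12$. By (2.8), for almost every such $r$,

$$P_r(-\ell-\Lambda)\le\phi(P_{1/2}(\ell))\,\big(1+P_{1/2}(\ell)-P_{1-r}(\ell)\big).$$

Average over $r=\xi$ and put $w(\ell)=P_{1/2}(\ell)-\underline Y(\ell)$. By (4.1),

$$Y(-\ell-\Lambda)\le\phi(\phi(Y(-\ell)))\,e^{-w(\ell)}(1+w(\ell)).$$

Hence $w(\ell)^2\le C(g+u^3)$. The same bound holds for $w(-\ell)$.

Now mark each jump $a$ of $P(\ell)$ with probability $1-e^{-a/\delta^2}$. The marked jumps have total intensity $Y(\ell)$. The unmarked ones sum to at most $\delta$, up to negligible probability. Consider the event that there is no marked jump, or exactly one and it is below $0.4$. By (2.8),

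$$P_{1/2}(-\ell)\ge\underline Y(-\ell)\big(1+Y(\ell)-P_{0.4}(\ell)\big).$$

So $Y(\ell)-P_{0.4}(\ell)\le Cw(-\ell)$.

Lastly $\chi(\frac12,a_1,a_2)\ge0.3$ on $[0.4,0.5]^2$. Part (b) then gives $(P_{0.4}(\ell)-P_{1/2}(\ell))^2\le C(g+u^3)$. The three bounds add up to $\zeta^2\le C(g+u^3)$, and the term $\zeta^3$ can be absorbed.

*Proof of (d).* The bound $CU$ is (4.1). Put $\delta'=k^{-20}$. The jumps below $\delta$ sum to more than $\delta'/2$ with probability $O(k^{-20})$. Hence, if $u(s)\le CU$ and $2\delta'\le r\le1-2\delta'$, eq. (2.8) gives

$$\phi(P_{1-r-\delta'}(s))-CU^2\le P_r(\log r-s)\le\phi(P_{1-r}(s)).$$

The upper bound needs no assumption on $u$. Composing the two bounds in either order,

$$P_r\Big(s+\log\frac r{1-r}\Big)\le P_{r-\delta'}(s)+CU^2\qquad(r>\tfrac12),$$

$$P_r\Big(s+\log\frac r{1-r-\delta'}\Big)\ge P_{r+\delta'}(s)-CU^2\qquad(r<\tfrac12).$$

We may assume $|r-\frac12|\ge k^{-6}$. By monotonicity we may shorten the shifts to length $|r-\frac12|$. Iterate $\lceil2M/|r-\frac12|\rceil\le3k^7$ times. The level $r$ drifts by at most $3k^{-13}$, which changes a monotone function negligibly in $L^1$. ∎

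### 4.2 The upper bound

Insert (c) and (4.2) in (a). Young's inequality gives $\mathcal E+y^4/24\le C(g^{3/2}+|y|^{9/2})$. Using (c) once more,

$$\mathcal E+u^4\le Cg^{3/2}. \tag{4.7}$$

In particular, for $\ell\ge0$,

$$D(\ell+2\Lambda)\ge D(\ell)+c\big(\mathcal E+D(\ell)^4\big)^{2/3}.$$

Starting from $D_0\ge1/k$, this recursion exceeds any fixed bound within $CD_0^{-5/3}$ steps. But $D$ is bounded, and replacing $\kappa$ by $\kappa/2$ leaves room for $ck/\Lambda$ steps. Hence $|D|\prec k^{-3/5}$.

It follows that every interval of length $ck$ in the region contains a point where $g\prec k^{-8/5}$. Taking $k=L$ in (4.7) gives

$$\mathcal E\le L^{-12/5+o(1)}. \tag{4.8}$$

At such a point $u\prec k^{-3/5}$, again by (4.7). Choosing one beyond $|\ell|$ and using the monotonicity of $Y$, we get

$$u\prec k^{-3/5}\quad\text{throughout the region}. \tag{4.9}$$

### 4.3 Two slow variables

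Define, independently of $k$,

$$\Pi_c(\ell)=\int_0^cdr\int_{\log r}^0(P_r(s-\ell)-1)\,ds+\int_{1-c}^1dr\int_{\log r}^0(P_r(s+\ell)-1)\,ds.$$

Then $-\Pi_c'$ is the left side of (b). Put

$$\Pi=\Pi_1,\qquad \tilde y=-\Pi_{1/2}/\log2,\qquad \pi=\int\min(a,1-a)\,dn.$$

Let $U\ge1/k$ bound $u$ within distance $2\Lambda$ of $\ell$. By (d), $P$ varies by $O_\prec(U^2)$ in $L^1$ within distance $\Lambda$ of $\pm\ell$. With (4.5) this gives

$$\int_0^1|P_r(-\ell)+P_{1-r}(\ell)-2|\,dr\prec U^2. \tag{4.10}$$

Therefore

$$\Pi_c=\int_{1-c}^1(A_r-1)\log\frac{1-r}r\,dr+O_\prec(U^2).$$

For $c=1$ the integral equals $\int[-a\log a-(1-a)\log(1-a)]\,dn$. It lies between a constant multiple of $\pi$ and $C\Lambda\pi$. Also $\|A-1-y\|\le2\pi$, and $W(\frac12)\le\zeta\pi$ by (4.3). We obtain

$$\pi\prec|\Pi|+U^2,\qquad |\Pi|+|y-\tilde y|\prec\pi+U^2, \tag{4.11}$$

$$|\Pi'|\prec U^3,\qquad |\tilde y'|\prec\zeta\pi+U^3. \tag{4.12}$$

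**Lemma 6.** *For an interval $I$ in the region put $\Omega(I)=\sup_IY-\inf_I\underline Y$. If $I$ has length of order $k^{4/5}$, then $\Omega(I)\prec k^{-4/5}$.*

*Proof.* By (4.9) we may take $U\prec k^{-3/5}$. At a point where $g\prec k^{-8/5}$, part (c) gives $\pi\le\zeta\prec k^{-4/5}$. Such a point occurs in every interval of length $ck$, and $|\Pi'|\prec k^{-9/5}$. By (4.11), $\pi\prec k^{-4/5}$ everywhere.

Let $3I$ and $5I$ be the concentric dilations of $I$, and put $\Omega'=\Omega(5I)+k^{-4/5}$. By (4.1), the increase of $D$ on $5I$ is at most $C(\Omega(5I)+U^3)$. So (c) gives $\int_{3I}\zeta^2\prec\Omega'$.

There is therefore a point of $3I$ on each side of $I$ where $\zeta\prec(k^{-4/5}\Omega')^{1/2}$. By (4.11), (4.12) and Cauchy–Schwarz, the increase of $y$ between these points obeys the same bound. Thus

$$\Omega(I)\prec\big[k^{-4/5}\big(\Omega(5I)+k^{-4/5}\big)\big]^{1/2}.$$

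Iterating an arbitrarily large fixed number of times proves the lemma. ∎

Since $\underline Y(0)=\phi(Y(0))$, the number $1$ lies between $\underline Y(0)$ and $Y(0)$. Lemma 6 with $k=L$ gives

$$u\prec L^{-4/5}\qquad\text{for }|\ell|\le L^{4/5}. \tag{4.13}$$

**Lemma 7.** $|\Pi(0)|\ge L^{-4/5-o(1)}$.

*Proof.* Suppose that $|\Pi(0)|\le L^{-4/5-\varepsilon}$ along a sequence $t\to0$, for some $0<\varepsilon<\frac15$. At each $\ell\ge0$ use the scale $k=L-\ell$. With $U=|y|+k^{-4/5}$, Lemma 6 and (4.11)–(4.12) give

$$|\Pi'|\prec U^3,\qquad |\tilde y'|\prec k^{-4/5}|\Pi|+U^3,\qquad |y-\tilde y|\prec|\Pi|+U^2.$$

Assume that, on $[0,\ell]$,

$$|y|\le L^{-3/5-\varepsilon/3}+k^{-4/5}. \tag{4.14}$$

By (4.13) this holds at $\ell=0$. Two integrations give, for any small $\varepsilon'>0$,

$$|\Pi|\le C\big(L^{-4/5-\varepsilon+\varepsilon'}+k^{-7/5+\varepsilon'}\big),\qquad |y|\le C\big(L^{-3/5-\varepsilon+2\varepsilon'}+k^{-6/5+2\varepsilon'}\big).$$

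The last bound strictly improves (4.14) when $k\ge k_0$, where $k_0$ does not depend on $t$. By continuity it holds up to $\ell=L-k_0$.

Now fix $k\ge k_0$ and let $t\to0$ along the sequence. We get $\limsup y(L-k)\le Ck^{-11/10}$. For large $k$ this contradicts (3.6). ∎

### 4.4 The lower bound

Take $k=L$, and set $U=L^{-4/5}$, $M=U^{-1/2}$, $\tau=U^{3/4}$. By (4.13), $u\prec U$ on $[-2M,2M]$.

We first average $\langle\rho(\ell),\rho(-\ell)\rangle$ over $0\le\ell\le M$. By (d), the levels $|r-\frac12|\ge\tau$ contribute $O_\prec(U^4/\tau)$. For the remaining levels, $\rho_r(-\ell)\prec U$, and $\int_0^M\rho_r(\ell)\,d\ell\prec U$ by monotonicity. They contribute $O_\prec(\tau U^2/M)$. Both contributions are $O_\prec(U^{13/4})$. By (a), there is $\ell\in[0,M]$ at which

$$\mathcal E=\frac16\int\chi\,dn^{\otimes3}+O_\prec(U^{13/4}). \tag{4.15}$$

Fix a small $\varepsilon>0$ and put $h=L^{-3\varepsilon}$. For large $L$, the mass of $n$ is at most $L^\varepsilon U$. By Lemma 7 and (4.11)–(4.12), $\pi\ge L^{-\varepsilon}U$. Hence $n([20h,1-20h])\ge\pi/2$, and some $a_0$ in this interval satisfies

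$$n([a_0-h,a_0+h])\ge ch\pi.$$

By (d), $\|P(\ell)-P(-\ell)\|\prec MU^2=U^{3/2}$. With (4.10), this gives

$$\int_0^1|P_r(\ell)+P_{1-r}(\ell)-2|\,dr\prec U^{3/2}.$$

So $n$ is nearly symmetric about $\frac12$. Averaging $P_{a_0-s}(\ell)-P_{a_0+s}(\ell)$ over $h<s<2h$, we find

$$n([1-a_0-2h,\,1-a_0+2h])\ge ch\pi-O_\prec(U^{3/2})/h\ge ch\pi/2.$$

By (4.3), $\chi(a_0,a_0,1-a_0)=\min(a_0,1-a_0)\ge20h$. Moreover $\chi$ is non-negative and $1$-Lipschitz in each variable. Therefore

$$\int\chi\,dn^{\otimes3}\ge ch^4\pi^3\ge cL^{-15\varepsilon}U^3.$$

For small $\varepsilon$ this dominates the error in (4.15). Hence $\mathcal E\ge L^{-12/5-o(1)}$. Together with (4.8) and the argument at the end of Section 2, this completes the proofs of Theorems 1 and 2. ∎

## 5 Universality and other ensembles

The measure of the blocks enters only through the limiting traces of Section 2.1. Both theorems therefore hold for any independent identically distributed blocks with finite moments whose expected normalized traces of products tend to those of free standard semicircular variables.

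The case of random $Z$-regular graphs with blocks of maximal rank was also left open in [1]. There (2.2) holds on the regular tree, and $M_p(i)$ does not depend on $i$. Thus $-1/m=z+Zm$, and the limiting distribution is the semicircle of radius $2\sqrt Z$. The singularities (1.5) are absent.

For the Erdős–Rényi graph, Theorem 2 and Hölder's inequality show that the density belongs to no $L^p$ with $p>1$, however large $Z$ is. The constant $c_Z$ that multiplies $\sqrt{\log(1/t)}$ in (1.5) satisfies $c_Z\sim\sqrt{8|Z-e|/e}$ on both sides of the critical point. This follows by expanding the fixed point equation.

## 6 Conclusions

In the limit $N\to\infty$ followed by $d\to\infty$, the sparse ensemble with blocks of maximal rank has the same atom at the origin as the scalar adjacency matrix. The rest of its spectral distribution is absolutely continuous.

For $Z\neq e$, the singularity at the origin comes from alternating chains of leaf removal. A chain of length $n$ has probability about $\theta^n$ and puts a fraction about $e^{-\Gamma/n}$ of its states in $[-t,t]$. For $Z=e$, the branches whose response $\eta$ is far from both $0$ and $1$ produce the cubic term of Lemma 5(a). Its competition with the quartic term gives the exponent $12/5$.

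The results concern the integrated density, to the accuracy stated in (1.5). We have not determined the subleading factors, the pointwise behaviour of the density near the origin, or the crossover at large finite $d$.
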